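# A SHORT PROOF OF DUALITY FOR MULTIDIMENSIONAL $L_p$ SPECTRAL ESTIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** An elementary proof is given of the duality theorem of Ben-Tal, Borwein, and Teboulle [*SIAM J. Control Optim.*, 26 (1988), pp. 985–996] for the nonnegative spectral density of least $L_\alpha$ norm, $1<\alpha<\infty$. The hypotheses are theirs: the spectral support is compact, the reference measure is finite and positive on nonempty open sets, and the correlation vector is interior to the cone of extendible vectors. A single quotient is maximized over a closed hemisphere of a finite-dimensional space. Its stationarity equation is the correlation-matching constraint, and a scalar inequality then gives the whole theorem. The proof needs no separation or multiplier theorem, no weak compactness, no growth estimate for the dual objective, and no feasible density known in advance.

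**Key words.** spectral estimation, convex duality, moment problems, minimum norm problems

**AMS (MOS) subject classifications.** 49, 90C, 93

## 1. Introduction.

A power spectrum supported on a set $K\subset\mathbb R^n$ is usually observed through finitely many correlations

$$r(\delta)=\int_K e^{j\delta\cdot k}s(k)\,dk,\qquad \delta\in\Delta\qquad (j:=\sqrt{-1}).\tag{1.1}$$

These data seldom determine the density $s\ge0$, so a selection rule is needed. Burg [5] selects by entropy, and Goodrich and Steinhardt [8] by the $L_2$ norm. Ben-Tal, Borwein, and Teboulle [1, Thm. 4.1] treat every $L_\alpha$ norm with $1<\alpha<\infty$. For $r$ interior to the cone of extendible vectors, and under the assumptions recalled in § 2, they show that the problem has an unconstrained finite-dimensional dual with the same value. The estimate is a power of the positive part of the trigonometric polynomial that solves the dual.

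The proof in [1] has several layers. A theorem of Lang and McClellan [12] supplies a strictly positive feasible density. This density is used to verify the constraint qualification of Borwein and Wolkowicz [4], whose duality theorem provides multipliers. Rockafellar's interchange theorem [15] evaluates the dual, and reflexivity gives a primal solution. The later theory of Borwein and Lewis [3] is more general, and also proceeds from a suitable feasible point through an abstract duality theorem.

Two more elementary routes are known. The closest to ours comes from constrained interpolation and is due to Micchelli, Smith, Swetits, and Ward [14]; see also [10]. (Our account of these two papers is from memory.) One starts from a nonnegative feasible function and minimizes $\int P_+^\beta$ over a hyperplane of polynomials $P$, where $\beta$ is the exponent conjugate to $\alpha$. One proves that the minimum is attained on this unbounded set, and then applies the multiplier rule. To reach the theorem of [1] in this way, one must first pass from a representing measure to a density, as in [12] or [2]. The other route is standard for entropy functionals; see [6] and, for a recent short version, [7, § 4.3]. One proves by an estimate at infinity that the dual objective has compact level sets, and differentiates at its optimum.

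In this paper we use instead the quotient

$$R(p)=\frac{(r,p)}{\|P_+\|_\beta},\tag{1.2}$$

where $p$ is the coefficient vector of $P$. The denominator vanishes on a whole cone. However, the definition of an interior point shows at once that it does not vanish on the *closed* hemisphere $|p|=1$, $(r,p)\ge0$. So $R$ has a maximum there, and the equation $\nabla R=0$ is (1.1). This removes the preliminary density theorem, the attainment argument on an unbounded set, and the multiplier rule from the first route. It removes the estimate at infinity from the second, which is a smaller saving. Compactness is used once, and the density theorem becomes a corollary.

The ingredients are classical, and our contribution is the shortened argument. With $\|P\|$ in the denominator, (1.2) is the familiar quotient of the $L$-problem of moments and of minimum norm duality [11], [13]. Maximizing (1.2) is equivalent, by homogeneity, to the hyperplane problem above. The final verification of optimality is the usual one; compare [16].

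In § 2 we fix notation and state the two problems. In § 3 we derive the one consequence of the hypothesis that we need, and in § 4 we prove the theorem. Time series are treated in § 5, and § 6 contains closing remarks.

## 2. The estimation problem and its dual.

Let $K\subset\mathbb R^n$ be compact. Let $dk$ be a finite positive Borel measure on $K$ that gives positive mass to every nonempty relatively open subset of $K$. Let $\Delta=\{0,\pm\delta_1,\dots,\pm\delta_m\}\subset\mathbb R^n$.

The functions $p:\Delta\to\mathbb C$ with $p(-\delta)=\bar p(\delta)$ form a real Euclidean space, identified with $\mathbb R^{2m+1}$, under

$$(r,p)=\sum_{\delta\in\Delta}\bar r(\delta)p(\delta),\qquad |p|=(p,p)^{1/2}.$$

This space contains the vectors $\psi_k(\delta)=e^{jk\cdot\delta}$, $k\in K$. To a vector $p$ we attach the real continuous function

$$P(k)=(\psi_k,p)=\sum_{\delta\in\Delta}p(\delta)e^{-jk\cdot\delta},$$

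and likewise $U$ to $u$. The cone of *extendible* vectors is

$$E=\Big\{\int_K\psi_k\,d\mu:\ \mu\text{ a finite positive measure on }K\Big\}.$$

In [1] the exponentials are also assumed linearly independent on $K$. We shall not need to invoke this.

Fix $1<\alpha<\infty$, define $\beta$ by $(\alpha-1)(\beta-1)=1$, and put $x_+=\max(0,x)$ and $c=\alpha^{1-\beta}/\beta$. Write

$$As=\int_K\psi_k\,s(k)\,dk,\qquad G(p)=\int_K P_+^\beta\,dk,\qquad s_p=\alpha^{1-\beta}P_+^{\beta-1}.$$

Each $s_p$ is continuous and nonnegative, and so lies in $L_\alpha=L_\alpha(K,dk)$. Given $r\in\mathbb R^{2m+1}$, the two problems are

$$\text{(P)}\qquad \inf\Big\{I(s):=\int_K s^\alpha\,dk\ :\ As=r,\ s\in L_\alpha,\ s\ge0\Big\},$$

$$\text{(D)}\qquad \sup\big\{D(p):=(r,p)-c\,G(p)\ :\ p\in\mathbb R^{2m+1}\big\}.$$

We use two facts from calculus. First, $G$ is continuously differentiable, with

$$\nabla G(p)=\beta\,A\big(P_+^{\beta-1}\big).\tag{2.1}$$

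Indeed, since $\beta>1$, the integrand has gradient $\beta P(k)_+^{\beta-1}\psi_k$ in $p$. This is jointly continuous in $(k,p)$, and $K$ is compact with finite measure, so we may differentiate under the integral.

Second, for $t\ge0$ and real $x$,

$$t^\alpha-xt+c\,x_+^\beta\ge0,\quad\text{with equality if and only if } t=\alpha^{1-\beta}x_+^{\beta-1}.\tag{2.2}$$

This is Young's inequality. For $x\le0$ it is clear. For $x>0$ the strictly convex function $t\mapsto t^\alpha-xt$ is least where $\alpha t^{\alpha-1}=x$, and its value there is $-xt/\beta=-cx^\beta$.

## 3. A positivity condition for problem (P).

In place of a constraint qualification we use the condition

$$\text{(H)}\qquad G(p)>0\quad\text{whenever } p\ne0 \text{ and } (r,p)\ge0.$$

It is a form of the classical strict positivity of an interior moment vector; compare [12].

**LEMMA 3.1.** *If $r\in\operatorname{int}E$, then* (H) *holds.*

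*Proof.* Let $p\ne0$ and $(r,p)\ge0$. For small $\varepsilon>0$ the vector $r+\varepsilon p$ lies in $E$. If $\mu$ represents it, then

$$\int_K P\,d\mu=(r,p)+\varepsilon|p|^2>0.$$

Thus $P$ is positive at some point of $K$, hence on a nonempty relatively open set, and so $G(p)>0$. $\square$

## 4. The duality theorem.

The assumptions of § 2 remain in force. The case $r\in\operatorname{int}E$ of the next result is Theorem 4.1 of [1].

**THEOREM 4.1.** *Suppose that $r\in\operatorname{int}E$, or that* (H) *holds. Then* (P) *and* (D) *both have optimal solutions, and*

$$\min\text{(P)}=\max\text{(D)}.\tag{4.1}$$

*The solution of* (P) *is unique up to null sets, and for every solution $p^*$ of* (D) *it equals*

$$s_*(k)=\alpha^{1-\beta}\Big(\sum_{\delta\in\Delta}p^*(\delta)e^{-jk\cdot\delta}\Big)_+^{\beta-1}.\tag{4.2}$$

*Proof.* By Lemma 3.1, (H) holds in either case. Also $r\neq0$, since otherwise (H) would fail for $P\equiv-1$.

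We first find a feasible density of the form $s_p$. By (H), the quotient

$$R(p)=(r,p)\,G(p)^{-1/\beta}$$

is continuous on the compact hemisphere $\{p:|p|=1,\ (r,p)\ge0\}$. Let $u$ maximize it there. Since $R(r/|r|)>0$, we have $(r,u)>0$. Since $R(tp)=R(p)$ for $t>0$, the point $u$ maximizes $R$ on the open half-space $\{p:(r,p)>0\}$. Hence $\nabla\log R(u)=0$, which by (2.1) reads

$$\frac{r}{(r,u)}=\frac{A\big(U_+^{\beta-1}\big)}{G(u)}.\tag{4.3}$$

Put $\lambda=(r,u)/G(u)>0$ and $p^0=\alpha\lambda^{\alpha-1}u$. Then $s_{p^0}=\lambda U_+^{\beta-1}$, and (4.3) says that $As_{p^0}=r$.

Now let $s$ be any feasible density and $p$ any vector. Since $(r,p)=\int_K Ps\,dk$, (2.2) gives

$$I(s)-D(p)=\int_K\big(s^\alpha-Ps+cP_+^\beta\big)\,dk\ \ge\ 0,\tag{4.4}$$

with equality if and only if $s=s_p$ almost everywhere. Equality holds for the pair $(s_{p^0},p^0)$. Therefore $s_{p^0}$ solves (P), $p^0$ solves (D), and (4.1) holds.

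Finally, if $s$ and $p^*$ are any solutions of (P) and (D), then (4.1) forces equality in (4.4). Thus $s=s_{p^*}$ almost everywhere, which is both uniqueness and (4.2). $\square$

*Remark* 4.1. The proof expresses the estimate and its norm through any maximizer $u$ of the quotient:

$$s_*=\frac{(r,u)}{G(u)}\,U_+^{\beta-1},\qquad \|s_*\|_\alpha=\lambda\,G(u)^{1/\alpha}=\max_{(r,p)>0}\frac{(r,p)}{\|P_+\|_\beta}.$$

The half of the Lang–McClellan theorem [12] on which the proof in [1] rests now follows.

**COROLLARY 4.1.** *If $r\in\operatorname{int}E$, then $r=As$ for some continuous, strictly positive function $s$ on $K$.*

*Proof.* Choose $\varepsilon>0$ with $r-\varepsilon A1\in\operatorname{int}E$. By Theorem 4.1 this vector equals $As_p$ for some $p$. Take $s=s_p+\varepsilon$. $\square$

## 5. The time series case.

Let $K=[-\pi,\pi]$ with Lebesgue measure, and let $\Delta=\{0,\pm1,\dots,\pm m\}$. Given $r_{-n}=\bar r_n$, consider

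$$(\mathrm P_1)\qquad \inf\Big\{\int_{-\pi}^{\pi}s^\alpha\,dk\ :\ \frac1{2\pi}\int_{-\pi}^{\pi}e^{jkn}s(k)\,dk=r_n\ (|n|\le m),\ s\in L_\alpha,\ s\ge0\Big\}.$$

Here (H) can be checked directly from the Toeplitz matrix $M=[r_{l-h}]_{l,h=0}^m$, without solving the trigonometric moment problem first. We use the Fejér–Riesz theorem [9, Chap. 1]: a nonnegative trigonometric polynomial of degree at most $m$ equals $|\sum_{l=0}^m a_le^{-jkl}|^2$ for some $a\in\mathbb C^{m+1}$.

**THEOREM 5.1** (cf. [1, Thm. 5.2]). *If $M$ is positive definite, then*

$$\min(\mathrm P_1)=\max_{p\in\mathbb R^{2m+1}}\Big\{2\pi\sum_{n=-m}^m\bar r_np_n-c\int_{-\pi}^{\pi}\Big(\sum_{n=-m}^mp_ne^{-jkn}\Big)_+^\beta dk\Big\},\tag{5.1}$$

*with both extrema attained. For every maximizer $p^*$, the unique solution of $(\mathrm P_1)$ is $s_{p^*}$.*

*Proof.* Suppose $p\ne0$ and $G(p)=0$. Then $P\le0$ everywhere, so $-P=|\sum_l a_le^{-jkl}|^2$. Comparing coefficients gives $-p_n=\sum_{l-h=n}a_l\bar a_h$, and in particular $a\ne0$. As $(r,p)$ is real,

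$$-(r,p)=-\sum_{n}r_n\bar p_n=\sum_{l,h=0}^m\bar a_l\,r_{l-h}\,a_h>0.$$

Thus (H) holds for $r$, and so for $2\pi r$. Apply Theorem 4.1 to the data $2\pi r$. $\square$

The factor $2\pi$ in (5.1) does not appear in [1, (5.5)], but the normalization of $(\mathrm P_1)$ requires it. For $m=0$, $\alpha=2$, and $r_0=1$, the primal value is $2\pi$, while the dual without this factor has value $1/(2\pi)$.

## 6. Conclusions.

For interior correlation vectors and $1<\alpha<\infty$, the duality theorem follows from one maximization over a hemisphere and Young's inequality. Feasibility, attainment in both problems, equality of the values, and uniqueness of the estimate all come from these two steps.

The exponentials and the topology of $K$ play little part. Theorem 4.1 holds, with the same proof, on any measure space and for any map $k\mapsto\psi_k\in\mathbb R^N$ with components in $L_\beta$, provided that $r\ne0$ and (H) holds. In that setting $P(k)=(\psi_k,p)$, the solution is $s_{p^*}$, and (2.1) follows by dominated convergence. The homogeneity of the objective, on the other hand, is essential to the use of the quotient, so the argument does not cover the entropy functionals. We make no claim for $r$ on the boundary of $E$.
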